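# STRONG REGULARITY FROM A PRIORI ESTIMATES IN REFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

Robinson's implicit-function theorem assumes that a linearized generalized equation is solvable for all small right-hand sides, and that its solutions obey a Lipschitz estimate. We show that in a reflexive Banach space, for an arbitrary closed convex set or function, the solvability assumption can be deleted if an estimate of the same kind holds for some compact perturbation of the transposed derivative. This second estimate follows from the first when the derivative has compact skew part, and also for the optimality systems of smooth programs in reflexive spaces. In Hilbert space we find all operators for which the first estimate alone implies solvability over every closed convex set: they are the compact perturbations of symmetric operators and of monotone operators.

*Key words.* Generalized equations, strong regularity, variational inequalities, invariance of domain.

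**1. Introduction.** Our subject is the local solvability of the generalized equation

$$0\in f(p,x)+\partial g(x). \tag{1.1}$$

Here $x$ ranges over a real Banach space $X$, $p$ is a parameter, $f$ takes values in the dual $X'$, and $g$ is a closed proper convex function. If $g$ is the indicator $\psi_C$ of a closed convex set $C$, then (1.1) is a variational inequality over $C$.

Suppose that $x_0$ solves (1.1) for $p=p_0$, and let $A$ be the derivative of $f(p_0,\cdot)$ at $x_0$. Robinson [19, Theorem 2.1] obtained a locally unique and stable solution $x(p)$ by assuming that the linearization

$$y\in f(p_0,x_0)+A(x-x_0)+\partial g(x) \tag{1.2}$$

is *strongly regular*. This hypothesis has two parts.

(E) Solutions $x_1,x_2$ near $x_0$ that belong to small $y_1,y_2$ satisfy $\|x_1-x_2\|\le\lambda\|y_1-y_2\|$.

(S) For every small $y$ there is a solution near $x_0$.

Part (E) is an a priori estimate for whatever solutions happen to exist, whereas (S) is itself an existence theorem. In infinite dimensions (S) is usually derived from monotonicity, from compactness, or by continuation from a problem already known to be solvable. It cannot always be omitted, as the shift in $\ell_2$ shows.

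We prove that (S) can be omitted if $X$ is reflexive and an estimate like (E) also holds for the transpose $A^T$, or for some compact perturbation of it. In particular, *if $X$ is reflexive and $A-A^T$ is compact, then (E) implies (S)*. The set $C$ is arbitrary. The symmetric part of $A$ may be positive on one infinite-dimensional subspace and negative on another, so the problem need not be a compact perturbation of a monotone one.

The implicit-function theorem is in §2. It also lets $g$ depend on $p$, provided that (E) holds uniformly, that each problem satisfies the condition on the transpose, and that the graphs of the subdifferentials approach the reference point. In §3 we give cases in which the condition on the transpose is automatic, and show that in Hilbert space the result is sharp. Section 4 treats nonlinear programming and nonsmooth potentials, and gives two counterexamples. The appendix contains the central construction, which turns an estimate for the transposed problem into a continuous family of solutions.

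We end with a comparison with earlier work. The extensions of [19] by Robinson [20], Dontchev and Rockafellar [6], Izmailov [10], and Cibulka and Dontchev [2] relax the smoothness of $f$, but continue to assume that the approximating problems are solvable. Another line of work keeps existence and removes uniqueness from the hypothesis. In $\mathbf R^n$ this was done by Dontchev and Rockafellar [5] for polyhedral sets, and by Ma and Sun [14] for $C^2$-cone reducible sets. Ma and Sun also show that it cannot be done for all convex sets. We remove the other half of the hypothesis.

Some special cases of our result are classical. In $\mathbf R^n$, (E) implies (S) by Brouwer's invariance of domain, as in Kummer's inverse-function theorem [12]. For coercive $A$ one has the theorem of Lions and Stampacchia [13], and Schauder's invariance of domain then handles compact perturbations. For $g=0$, the use of the transpose is the principle behind the inf-sup theorems of Nečas [15] and Babuška [1]. That principle rests on the range being a closed subspace, and we know of no earlier version of it for general convex sets.

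Our proof uses a difference of two Moreau-type envelopes, a device familiar from Peng's gap function [18]. It links secants of a subdifferential graph to its normals; finite-dimensional links of a related kind appear in Rockafellar and Zagrodny [21] and in the involutivity theorem of Kashiwara and Schapira [11]. We also use the pseudo-gradient fields of Palais [17], and an iteration in the spirit of the deformation arguments in [3] and the continuous right inverses of Ekeland and Séré [7].

**2. A priori estimates and local solvability.** This section introduces our two hypotheses and proves the implicit-function theorem. Two consequences for the linearized problem follow.

Unless stated otherwise, $X$ is a real reflexive Banach space. We write points of $X\times X'$ as $z=(x,v)$, with $\|z\|=\|x\|+\|v\|$. The graph $G$ of $\partial g$ is a nonempty closed subset of this space. For $A\in L(X,X')$ we define $A^T\in L(X,X')$ by $\langle A^Tw,x\rangle=\langle Ax,w\rangle$, and we put

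$$\pi_A(x,v):=Ax+v.$$

A map from $G$ to $X'$ is *open at $z$* if it takes each neighborhood of $z$ in $G$ onto a neighborhood of the image of $z$.

DEFINITION. The operator $A$ is *expansive on $O\subset G$ with constant $\lambda>0$* if

$$\|x_1-x_2\|\le\lambda\|\pi_Az_1-\pi_Az_2\|\qquad(z_1,z_2\in O). \tag{2.1}$$

It is *expansive at $z\in G$* if this holds on a neighborhood of $z$ in $G$. It is *strongly regular at $z$* if, in addition, $\pi_A$ is open at $z$. It satisfies the *transpose condition at $z$* if there is $B\in L(X,X')$ such that $A-B$ is compact and $B^T$ is expansive at $z$ with some constant.

Let $z_0=(x_0,-f(p_0,x_0))$. The solutions of (1.2) correspond to the points $z\in G$ with $\pi_Az=\pi_Az_0+y$. Such a point is near $z_0$ exactly when $x$ is near $x_0$ and $y$ is small. Hence expansiveness at $z_0$ is (E), and strong regularity has the same meaning as in [19]. Neither expansiveness nor the transpose condition asserts that any problem has a solution.

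THEOREM 2.1. *Let $\Omega$ be an open subset of the reflexive space $X$, let $P$ be a topological space, and let $f:P\times\Omega\to X'$ have a partial Fréchet derivative $f'$ with respect to $x$. Assume that $f$ and $f'$ are continuous at $(p_0,x_0)$, and put*

$$A:=f'(p_0,x_0),\qquad z_0:=(x_0,-f(p_0,x_0)).$$

*For $p\in P$ let $g_p$ be closed, proper and convex, and let $G_p$ be the graph of $\partial g_p$. Assume that $z_0\in G_{p_0}$ and that $\operatorname{dist}(z_0,G_p)\to0$ as $p\to p_0$. Suppose that $z_0$ has an open neighborhood $D$ such that, for every $p$,*

(a) *$A$ is expansive on $G_p\cap D$ with constant $\lambda$;*

(b) *$A$ satisfies the transpose condition, relative to $G_p$, at each point of $G_p\cap D$.*

*Then to each $\epsilon>0$ correspond neighborhoods $N$ of $p_0$ and $W$ of $x_0$ such that, for $p\in N$, the inclusion*

$$0\in f(p,x)+\partial g_p(x) \tag{2.2}$$

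*has exactly one solution $x(p)$ in $W$. Moreover $x(p)\to x_0$ as $p\to p_0$, and*

$$\|x(p)-x\|\le(\lambda+\epsilon)\|f(p,x)+v\|\quad\text{if }(x,v)\in G_p\cap D,\ x\in W. \tag{2.3}$$

*In particular, if $p,q\in N$ and $g_p=g_q$, then*

$$\|x(p)-x(q)\|\le(\lambda+\epsilon)\|f(p,x(q))-f(q,x(q))\|. \tag{2.4}$$

*Hypothesis* (b) *follows from* (a) *if $A-A^T$ is compact.*

PROOF. For the last assertion take $B=A^T$. The rest is proved in three steps, of which the first two concern an arbitrary subdifferential graph $G$ and a point $\bar z=(\bar x,\bar v)\in G$.

*Step 1. If $A$ is expansive at $\bar z$ and satisfies the transpose condition there, then $A$ is strongly regular at $\bar z$.*

Let $B$ be as in the definition, and let $O$ be any neighborhood of $\bar z$ in $G$ on which (2.1) holds. Then $\pi_A$ is injective on $O$. Theorem A.3 gives an open ball $U$ about $\pi_B\bar z$ and a bounded continuous map $\sigma=(\sigma_1,\sigma_2):U\to O$ such that

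$$\sigma(\pi_B\bar z)=\bar z,\qquad \pi_B\sigma(y)=y\quad(y\in U).$$

Since $\sigma$ is injective, so is the map

$$y\mapsto\pi_A\sigma(y)=y+(A-B)\sigma_1(y).$$

We now use Schauder's invariance of domain [8]: if $U$ is open in a Banach space, $k$ is a continuous map of $U$ into a compact subset of that space, and $I+k$ is injective, then $(I+k)(U)$ is open. Thus $\pi_A\sigma(U)$ is an open subset of $\pi_A(O)$ containing $\pi_A\bar z$.

*Step 2. Let $A$ be strongly regular at $\bar z$ with constant $\lambda$. If $k$ is an $X'$-valued map with Lipschitz constant $\delta<1/\lambda$ near $\bar x$, then $z\mapsto\pi_Az+k(x)$ is open at $\bar z$.*

This is the contraction argument of [19]. We may assume that $k(\bar x)=0$. For small $y$, let $s(y)$ be the first component of the unique $z\in G$ near $\bar z$ with $\pi_Az=\pi_A\bar z+y$. Then $s(0)=\bar x$, and $s$ has Lipschitz constant $\lambda$.

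For small $y$, the map $x\mapsto s(y-k(x))$ is a contraction of the closed ball of radius $\lambda\|y\|/(1-\lambda\delta)$ about $\bar x$ into itself. Its fixed point is the first component of a point $z\in G$ with $\pi_Az+k(x)=\pi_A\bar z+y$. This point tends to $\bar z$ as $y\to0$, which proves the claim.

*Step 3. Solution of* (2.2).

Put $\Lambda=\lambda+\epsilon$, and choose $\delta\in(0,1/\lambda)$ with $\lambda/(1-\lambda\delta)\le\Lambda$. Choose a closed ball $W\subset\Omega$ of radius $\rho>0$ about $x_0$, and a neighborhood $N$ of $p_0$, so that

$$\|f'(p,x)-A\|\le\delta,\qquad (x,y-f(p,x))\in D$$

whenever $p\in N$, $x\in W$ and $\|y\|\le\rho$. Write $\varphi_p(z)=f(p,x)+v$. On $W$ the map $f(p,\cdot)-A$ has Lipschitz constant $\delta$, so (a) gives

$$\|x_1-x_2\|\le\Lambda\|\varphi_p(z_1)-\varphi_p(z_2)\|\qquad(z_i\in G_p\cap D,\ x_i\in W). \tag{2.5}$$

The set

$$Z_p:=\{z\in G_p\mid x\in W,\ \|\varphi_p(z)\|\le\rho\}$$

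is closed and lies in $D$. If $z_n\in Z_p$ and $\varphi_p(z_n)$ converges, then $x_n$ converges by (2.5), and hence so does $v_n$. Therefore $\varphi_p(Z_p)$ is closed.

Choose $z_p=(x_p,v_p)\in G_p$ with $\|z_p-z_0\|\le2\operatorname{dist}(z_0,G_p)$. Then $y_p:=\varphi_p(z_p)\to0$ as $p\to p_0$. After shrinking $N$ we have

$$\|y_p\|<\rho,\qquad \|x_p-x_0\|+\Lambda\|y_p\|<\rho.$$

Fix $p\in N$. The set $S=\{t\in[0,1]\mid ty_p\in\varphi_p(Z_p)\}$ is closed and contains $1$. Suppose that $t\in S$, with $\varphi_p(z)=ty_p$ and $z\in Z_p$. By (2.5), $\|x-x_p\|\le\Lambda\|y_p\|$, so $x$ is interior to $W$ and $Z_p$ is a neighborhood of $z$ in $G_p$. Steps 1 and 2 show that $\varphi_p$ is open at $z$. Hence $S$ is also open in $[0,1]$, and $0\in S$.

This yields a solution $x(p)\in W$ with $\|x(p)-x_p\|\le\Lambda\|y_p\|$, so that $x(p)\to x_0$. Every solution in $W$ determines a point of $Z_p$, so uniqueness and (2.3) follow from (2.5). For (2.4), take $(x,v)=(x(q),-f(q,x(q)))$ in (2.3). This completes the proof.

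If $g_p=\psi_C$ for all $p$, then (a) and (b) need only be checked at $z_0$, and the conclusion is that of [19, Theorem 2.1], with the same constant. Robinson's theorem also covers strongly regular problems in nonreflexive spaces, and it does not require (b). We do not know whether (b) is necessary for strong regularity in every reflexive space. It is necessary for the classes of operators in Proposition 3.1, and for these our theorem contains his.

The estimate can in turn be replaced by a statement about uniqueness alone. The rank-one argument that does this is the usual one from radius theorems [6].

COROLLARY 2.2. *For $z\in G$ and $\lambda>0$, consider the following statements.*

(i) *$A$ is strongly regular at $z$ with constant $\lambda$.*

(ii) *$A$ is expansive at $z$ with constant $\lambda$.*

(iii) *There is a neighborhood of $z$ in $G$ on which $\pi_{A+K}$ is injective for every $K$ of rank at most one with $\lambda\|K\|<1$.*

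*Then* (i) *implies* (ii), *and* (ii) *is equivalent to* (iii). *If $A$ satisfies the transpose condition at $z$, or if $A-A^T$ is compact, all three are equivalent.*

PROOF. By the definition and Step 1, only the equivalence of (ii) and (iii) needs proof. If (2.1) holds and $\pi_{A+K}z_1=\pi_{A+K}z_2$, then $\|x_1-x_2\|\le\lambda\|K\|\,\|x_1-x_2\|$, so $z_1=z_2$.

Conversely, suppose that $z_1,z_2$ violate (2.1), and put $y=\pi_Az_1-\pi_Az_2$. The Hahn–Banach theorem gives an operator $K$ of rank at most one with $K(x_1-x_2)=-y$ and $\|K\|=\|y\|/\|x_1-x_2\|<1/\lambda$. Then $\pi_{A+K}z_1=\pi_{A+K}z_2$, which completes the proof.

There is also a global form, which is an inf-sup theorem for variational inequalities.

THEOREM 2.3. *Let $X$ be reflexive, and let $A$ be expansive on all of $G$ with constant $\lambda$. Suppose that $A$ satisfies the transpose condition at each point of $G$, as it does if $A^T$ is expansive on $G$ or if $A-A^T$ is compact. Then $(A+\partial g)^{-1}$ is defined and single-valued on all of $X'$, with Lipschitz constant $\lambda$.*

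PROOF. The set $\pi_A(G)$ is nonempty. It is closed by (2.1) and open by Step 1, so it equals $X'$. The remaining assertions restate (2.1).

**3. Conditions on the derivative.** We now give classes of operators for which the transpose condition needs no separate verification. We then determine, in Hilbert space, the operators for which expansiveness suffices whatever the convex set may be.

PROPOSITION 3.1. *If $A$ is expansive at $z\in G$, it satisfies the transpose condition at $z$ in each of the following cases.*

(1) *$A-A^T$ is compact.*

(2) *$X=X_1\times X_2$, $g(x^1,x^2)=g^1(x^1)+g^2(x^2)$, and the blocks of $A$ are such that*

$$A_{11}-A_{11}^T,\qquad A_{22}-A_{22}^T,\qquad A_{12}+A_{21}^T$$

*are compact.*

(3) *$A-B$ is compact for some $B$ with $\langle Bx,x\rangle\ge\alpha\|x\|^2$ for all $x$, where $\alpha>0$.*

PROOF. In case (1) take $B=A^T$. In case (3), monotonicity of $\partial g$ shows that $B^T$ is expansive on $G$ with constant $1/\alpha$.

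In case (2), let $\Sigma$ denote the change of sign of the second component, both in $X$ and in $X'$. The graph $G$ is a product of two graphs. Given $z_1,z_2\in G$ near $z$, we may therefore interchange their components in the second factor. This gives two points of $G$ near $z$ whose difference is $(\Sigma(x_1-x_2),\Sigma(v_1-v_2))$. Applying (2.1) to them shows that $\Sigma A\Sigma$ is expansive at $z$. The operator $B=(\Sigma A\Sigma)^T$ differs from $A$ by a compact operator, and the proof is complete.

THEOREM 3.2. *Let $X$ be a real Hilbert space, identified with its dual, and let $A\in L(X,X)$. The following are equivalent.*

(i) *For every closed proper convex $g$ and every $z\in G$, if $A$ is expansive at $z$ then it is strongly regular at $z$.*

(ii) *The same holds whenever $g$ is the indicator of a nonempty closed convex set.*

(iii) *$A$ is the sum of a compact operator and an operator that is either symmetric or monotone.*

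PROOF. Assume (iii), and let $A$ be expansive at $z$ with constant $\lambda$. The symmetric case is contained in Corollary 2.2. In the monotone case put $\delta=1/(3\lambda)$. Then $A+\delta I$ is expansive at $z$ with constant $3\lambda/2$, and it is strongly regular there by Proposition 3.1(3) and Step 1. Step 2, with $k=-\delta I$, shows that $\pi_A$ is open at $z$. Thus (iii) implies (i), which plainly implies (ii).

Now suppose that (iii) fails. We shall construct a set violating (ii). The operator $K:=A-A^T$ is not compact, and neither is the negative part of $A+A^T$. Hence there are $\alpha,\beta>0$ such that every closed subspace $M$ of finite codimension contains unit vectors $u_1,u_2,u_3$ with

$$\langle Au_1,u_1\rangle\le-\alpha,\qquad |\langle Ku_2,u_3\rangle|\ge\beta.$$

The first inequality comes from the spectral theorem. The second holds because $K-P_MKP_M$ has finite rank, where $P_M$ is the orthogonal projector on $M$; thus $\|P_MKP_M\|$ is at least the distance from $K$ to the compact operators.

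Fix $\eta\in(0,1)$ with $\|A\|(2\eta+\eta^2)\le\alpha/2$. For one choice of sign, $u=u_1\pm\eta u_2$ satisfies

$$\langle Au,u\rangle\le-\alpha/2,\qquad |\langle Ku,u_3\rangle|\ge\eta\beta.$$

Since $\langle Ku,u\rangle=0$ and $\|u\|\le2$, orthonormalizing $u,u_3$ and adjusting a sign gives orthonormal $e,d\in M$ with

$$\langle Ae,e\rangle\le-\gamma,\qquad\langle Ke,d\rangle\ge2\gamma, \tag{3.1}$$

where $\gamma=\min\{\alpha/8,\eta\beta/4\}$ does not depend on $M$.

Fix a unit vector $e_0$. For $n=1,2,\dots$ choose orthonormal $e_n,d_n$ satisfying (3.1) and orthogonal to $e_0$, to all $e_j,d_j$ with $1\le j<n$, and to the images of these vectors under $A$ and $A^T$. The closed span $V$ of all $e_n,d_n$ with $n\ge1$ is a copy of $\ell_2\times\ell_2$. The four blocks $A_{ij}$ of $P_VA|_V$ are diagonal, with

$$A_{11}\le-\gamma I,\qquad \Delta:=A_{21}-A_{12}\ge2\gamma I.$$

Let $U$ be the forward shift in $\ell_2$, and put

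$$T:=\begin{bmatrix}0&\gamma U\\ \Delta+\gamma U^T&mI\end{bmatrix},\qquad S:=T-P_VA|_V.$$

The operator $S$ is symmetric and its upper left block is at least $\gamma I$. It is therefore positive semidefinite for large $m$, and we fix such an $m$. Since $\Delta+\gamma U^T$ is invertible and $U$ is an isometry, $T$ is bounded below. Its range is orthogonal to $e_1$.

Let $q(\xi)=\tfrac12\langle S\xi,\xi\rangle$, and define the closed convex set

$$C:=\{\xi+\tau e_0\mid\xi\in V,\ \tau\ge q(\xi)\}.$$

Near $z_0:=(0,-e_0)$, the graph of $\partial\psi_C$ is parametrized by

$$\Gamma(\xi,\mu,\nu)=\big(\xi+q(\xi)e_0,\ (1+\mu)(S\xi-e_0)+\nu\big),$$

where $\xi\in V$, $\mu\in\mathbf R$ and $\nu\in(V+\mathbf Re_0)^\perp$ are small. Both $\Gamma$ and its inverse are locally Lipschitzian. The polynomial map $\pi_A\Gamma$ has at the origin the derivative

$$(\xi,\mu,\nu)\mapsto A\xi+S\xi-\mu e_0+\nu,$$

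whose component in $V$ is $T\xi$. This derivative is thus bounded below, and so $A$ is expansive at $z_0$. The range of the derivative is orthogonal to $e_1$, whence

$$\langle\pi_Az-\pi_Az_0,e_1\rangle=o(\|\pi_Az-\pi_Az_0\|)\qquad(z\to z_0,\ z\in G).$$

Consequently no $z\in G$ close to $z_0$ has $\pi_Az=\pi_Az_0+te_1$ with $t\ne0$. So $\pi_A$ is not open at $z_0$, and (ii) fails. This completes the proof.

**4. Applications and examples.** We first consider the program

$$\text{minimize }\theta(x)\quad\text{subject to }x\in C,\ h(x)\in K,$$

where $X$ and $Y$ are reflexive, $C\subset X$ and $K\subset Y$ are nonempty closed convex sets, and $\theta:X\to\mathbf R$ and $h:X\to Y$ are twice continuously differentiable. Let $\mathcal L(x,u)=\theta(x)+\langle u,h(x)\rangle$, and let $\psi_K^*$ be the support function of $K$. The Karush–Kuhn–Tucker conditions form a generalized equation on $X\times Y'$:

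$$0\in\begin{bmatrix}\mathcal L'(x,u)\\-h(x)\end{bmatrix}+\begin{bmatrix}\partial\psi_C(x)\\ \partial\psi_K^*(u)\end{bmatrix}, \tag{4.1}$$

where the prime denotes differentiation in $x$.

THEOREM 4.1. *Under these assumptions,* (4.1) *is strongly regular at a solution $(x_0,u_0)$ with constant $\lambda$ if and only if its linearization there satisfies* (E) *with constant $\lambda$.*

PROOF. The derivative of the single-valued term is

$$\begin{bmatrix}\mathcal L''(x_0,u_0)&h'(x_0)^T\\-h'(x_0)&0\end{bmatrix},$$

and $\mathcal L''$ is symmetric. Apply Proposition 3.1(2) and Corollary 2.2.

Here $x_0$ need not be a local minimizer, and no weak lower semicontinuity is asked of the quadratic form of $\mathcal L''$.

Because the convex term in Theorem 2.1 may depend on $p$, it can absorb a nonsmooth gradient. This gives a Hilbert-space counterpart, for potential problems, of Kummer's theorem.

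THEOREM 4.2. *Let $X$ be a Hilbert space, let $C\subset X$ be closed and convex, and let $\Omega$ be an open ball about $x_0$. For each $p$ in a topological space $P$, let $F(p,\cdot)$ be the gradient of a function $\theta_p$ on $\Omega$, with a Lipschitz constant $L$ independent of $p$. Assume that $F(\cdot,x_0)$ is continuous at $p_0$ and that $0\in F(p_0,x_0)+\partial\psi_C(x_0)$. Suppose that there are neighborhoods $V$ of $x_0$ and $U$ of $0$ such that, for every $p$,*

$$\|x_1-x_2\|\le\lambda\|y_1-y_2\| \tag{4.2}$$

*whenever $x_i\in V$, $y_i\in U$ and $y_i\in F(p,x_i)+\partial\psi_C(x_i)$.*

*Then for all $p$ near $p_0$ the inclusion $0\in F(p,x)+\partial\psi_C(x)$ has exactly one solution $x(p)$ in a fixed neighborhood of $x_0$. For $p,q$ near $p_0$,*

$$\|x(p)-x(q)\|\le\lambda\|F(p,x(q))-F(q,x(q))\|.$$

PROOF. Let $W_0\subset\Omega$ be a smaller closed ball about $x_0$. Put

$$f(p,x)=-Lx,\qquad g_p=\theta_p+\tfrac L2\|\cdot\|^2+\psi_{C\cap W_0}.$$

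Each $g_p$ is closed, proper and convex, and $f+\partial g_p=F(p,\cdot)+\partial\psi_C$ in the interior of $W_0$. Also $\operatorname{dist}(z_0,G_p)\le\|F(p,x_0)-F(p_0,x_0)\|$. The operator $A=-LI$ is symmetric, and (4.2) gives hypothesis (a) for a small $D$. Theorem 2.1 now yields existence, uniqueness and $x(p)\to x_0$. For the last assertion apply (4.2) with $y_1=0$ and $y_2=F(p,x(q))-F(q,x(q))$, which tends to $0$ as $p,q\to p_0$. This completes the proof.

The same decomposition can be used in Theorem 2.3. It shows that if $\theta$ is differentiable on a Hilbert space, $\theta+\frac L2\|\cdot\|^2$ is convex for some $L$, and $\|\nabla\theta(x_1)-\nabla\theta(x_2)\|\ge\|x_1-x_2\|$ for all $x_1,x_2$, then $\nabla\theta$ is onto. Nirenberg [16] asked whether every continuous expanding map of a Hilbert space whose range has an interior point is onto. The answer is negative in general [9]. For these gradients it is affirmative, even without the interior point.

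Two examples show that the structural assumptions are needed.

First, reflexivity cannot be dropped. Enumerate the finite sequences of signs as $s^1,s^2,\dots$, and choose increasing integers $i_n$ larger than the length of $s^n$. Form a symmetric matrix with entries $\pm1$ whose row $i_n$ begins with $s^n$; this prescribes only entries below the diagonal. The matrix defines a symmetric $A:\ell_1\to\ell_\infty$ with $\|Ax\|_\infty=\|x\|_1$. With $g=0$, the estimate (E) holds. But (S) fails, since the range of $A$ is a separable subspace of $\ell_\infty$.

Second, $\partial g$ cannot be replaced by an arbitrary maximal monotone operator. If $U$ is the forward shift in $\ell_2$, then $I+U$ is maximal monotone and $A=-I$ is symmetric. Their sum is an isometry that is not onto.

**Appendix.** *Construction of solutions from the transposed estimate.* We prove here the theorem used in Step 1. Its hypothesis and conclusion are unaffected by a change to an equivalent norm. We may assume that $X\neq\{0\}$.

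By theorems of Troyanski and Asplund (see [4]), a reflexive space has an equivalent norm for which both $X$ and $X'$ are locally uniformly convex. Both norms are then continuously differentiable away from the origin. We use such a norm, and denote by $J$ the derivative of $\frac12\|\cdot\|^2$ on $X$. It is continuous, with $\|Jd\|=\|d\|$ and $\langle Jd,d\rangle=\|d\|^2$. We shall need the standard implication

$$\langle Jd_n-Jd,d_n-d\rangle\to0\quad\Longrightarrow\quad d_n\to d. \tag{A.1}$$

To verify it, write the left side as the sum of the three nonnegative terms

$$(\|d_n\|-\|d\|)^2,\qquad \|d_n\|\|d\|-\langle Jd_n,d\rangle,\qquad \|d_n\|\|d\|-\langle Jd,d_n\rangle.$$

The first and third show that $\|d_n\|\to\|d\|$ and $\|d_n+d\|\to2\|d\|$, and local uniform convexity applies.

For $c=(a,b)\in X\times X'$ define

$$E(c):=\min_{\xi}\Big\{g(\xi)+\tfrac12\|a-\xi\|^2+\langle b,a-\xi\rangle\Big\}.$$

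The function being minimized is closed, coercive and strictly convex, so it has a unique minimizer $\xi(c)$. The optimality condition is

$$v(c):=b+J(a-\xi(c))\in\partial g(\xi(c)).$$

Thus $R(c):=(\xi(c),v(c))$ belongs to $G$.

PROPOSITION A.1. *The map $R$ is continuous, and*

$$\|R(c)-z\|\le4\|c-z\|\qquad(z\in G). \tag{A.2}$$

*For all $c=(a,b)$, $\tilde a$ and $\tilde b$,*

$$\begin{aligned}E(\tilde a,b)&\ge E(c)+\langle v(c),\tilde a-a\rangle,\\ E(a,\tilde b)&\le E(c)+\langle\tilde b-b,a-\xi(c)\rangle.\end{aligned} \tag{A.3}$$

*The function $E$ is continuously differentiable, with partial derivatives $v(c)$ in $a$ and $a-\xi(c)$ in $b$.*

PROOF. Let $z=(x,v)\in G$, $\rho=\|c-z\|$ and $d=a-\xi(c)$. By monotonicity of $\partial g$,

$$0\le\langle b-v+Jd,\ a-x-d\rangle\le\tfrac14\rho^2+\rho\|d\|-\|d\|^2.$$

Hence $\|d\|\le\frac32\rho$. Since $\|R(c)-c\|=2\|d\|$, this proves (A.2).

If $c_n\to c$, the corresponding $d_n$ are therefore bounded. Monotonicity gives

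$$0\le\langle b_n-b+Jd_n-Jd,\ (a_n-a)-(d_n-d)\rangle,$$

so the nonnegative quantity $\langle Jd_n-Jd,d_n-d\rangle$ tends to $0$. By (A.1), $d_n\to d$, and so $R(c_n)\to R(c)$.

The vector $v(c)$ is a subgradient both of $g$ at $\xi(c)$ and of $\frac12\|\cdot\|^2+\langle b,\cdot\rangle$ at $d$. Adding the two subgradient inequalities gives the first line of (A.3). The second line follows by using $\xi(c)$ as a competitor in the definition of $E(a,\tilde b)$.

Interchanging the two points in either line bounds the same increment from the other side. As $R$ is continuous, the stated partial Fréchet derivatives exist and are continuous. This completes the proof.

The next proposition is where the transpose enters. It says that any linear functional of $\pi_B$ can be increased along $G$ at a fixed rate, and in a continuous way.

PROPOSITION A.2. *Let $B^T$ be expansive at $\bar z\in G$. Then there are $\gamma,r_0>0$ and a continuous $G$-valued map $Q(z,w,r)$, defined for*

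$$z\in G,\quad\|z-\bar z\|\le r_0,\qquad w\in X,\quad\|w\|=1,\qquad0<r\le r_0,$$

*such that*

$$\|Q(z,w,r)-z\|\le4r,\qquad\langle\pi_BQ(z,w,r)-\pi_Bz,\ w\rangle\ge\gamma r. \tag{A.4}$$

PROOF. Choose $r_0$ so that $B^T$ is expansive, with constant $\lambda$, on the set of points of $G$ at distance at most $16r_0$ from $\bar z$. Put

$$L=\max\{1,\|B\|\},\qquad\gamma=\frac1{3(1+2\lambda L)}.$$

Given $w$ and $r$, let $u=B^Tw$ and $t=\gamma r/(8L^2)$. Note that $\langle\pi_B(x,v),w\rangle=\langle u,x\rangle+\langle v,w\rangle$. For $c=(a,b)$ set

$$c^+=(a,b-tu),\qquad c^-=(a-tw,b),\qquad R(c^\pm)=(\xi^\pm,v^\pm),$$

and define

$$\Theta(c):=\frac{E(c^+)-E(c^-)}t+\langle u,a\rangle.$$

Applying (A.3), first with base points $c^\pm$ and then with base point $c$, gives

$$\langle u,\xi^+\rangle+\langle v^-,w\rangle\le\Theta(c)\le\langle\pi_BR(c),w\rangle. \tag{A.5}$$

If $c=z\in G$, then $\|R(c^\pm)-z\|\le4Lt$ by (A.2). So the first inequality in (A.5) yields

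$$\Theta(z)\ge\langle\pi_Bz,w\rangle-8L^2t=\langle\pi_Bz,w\rangle-\gamma r. \tag{A.6}$$

Next we bound the derivative of $\Theta$ from below. By Proposition A.1,

$$t\,\Theta'(c)(\dot a,\dot b)=\langle v^+-v^-+tu,\ \dot a\rangle-\langle\dot b,\ \xi^+-\xi^--tw\rangle.$$

With $\eta=\|\Theta'(c)\|$ we therefore have

$$\|\xi^+-\xi^--tw\|\le t\eta,\qquad\|v^+-v^-+tB^Tw\|\le t\eta.$$

If $\|c-\bar z\|<3r_0$, then $\|c^\pm-\bar z\|\le4r_0$, so both points $R(c^\pm)$ lie within $16r_0$ of $\bar z$. The estimate for $B^T$ applies to them and gives

$$t(1-\eta)\le\|\xi^+-\xi^-\|\le\lambda\|B^T(\xi^+-\xi^-)+v^+-v^-\|\le2\lambda Lt\eta.$$

Hence $\|\Theta'(c)\|\ge3\gamma$.

The derivative $\Theta'(c)$ is continuous on the metric space of triples $(c,w,r)$ with $\|c-\bar z\|<3r_0$, $\|w\|=1$ and $0<r\le r_0$. Each triple thus has a neighborhood on which $\Theta'$ takes values greater than $2\gamma$ at one fixed unit vector. Combining these vectors by a locally Lipschitzian partition of unity, we obtain a locally Lipschitzian field $V$ with

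$$\|V(c,w,r)\|\le1,\qquad\Theta'(c)V(c,w,r)\ge2\gamma.$$

Consider the solution of $dc/ds=V(c,w,r)$ with $c(0)=z$. Its speed is at most $1$, so it stays within $2r_0$ of $\bar z$ and exists for $0\le s\le r$. The endpoint $c(r)$ depends continuously on $(z,w,r)$.

Put $Q(z,w,r)=R(c(r))$. The first inequality in (A.4) follows from (A.2). By (A.5) and (A.6),

$$\langle\pi_BQ(z,w,r),w\rangle\ge\Theta(c(r))\ge\Theta(z)+2\gamma r\ge\langle\pi_Bz,w\rangle+\gamma r,$$

which is the second. This completes the proof.

THEOREM A.3. *Let $X$ be reflexive, let $g$ be closed, proper and convex, and let $B^T$ be expansive at $\bar z\in G$. Then there are an open ball $U$ about $\bar y:=\pi_B\bar z$, a constant $M$, and a continuous map $\sigma:U\to G$ such that*

$$\pi_B\sigma(y)=y,\qquad\|\sigma(y)-\bar z\|\le M\|y-\bar y\|\qquad(y\in U).$$

PROOF. Let $\gamma,r_0,L$ and $Q$ be as above. For $e\in X'\setminus\{0\}$, let $w(e)\in X$ be the derivative of the norm at $e$. It is a unit vector depending continuously on $e$.

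There is a continuous function $r:X'\setminus\{0\}\to(0,r_0]$ such that $\|h\|\le4Lr(e)$ implies $e-h\ne0$ and $\|w(e-h)-w(e)\|\le\gamma/(8L)$. Indeed, a constant will serve near any one point. Such constants can be combined by a partition of unity, because a positive number smaller than an admissible value is admissible. By convexity of the norm,

$$\|e-h\|\le\|e\|-\langle h,w(e-h)\rangle\le\|e\|-\langle h,w(e)\rangle+\tfrac12\gamma r(e) \tag{A.7}$$

whenever $\|h\|\le4Lr(e)$.

Put $M=8/\gamma$, and let $U$ be the open ball of radius $r_0/M$ about $\bar y$. For $y\in U$ define $z^0=\bar z$, $e^n=y-\pi_Bz^n$, and

$$z^{n+1}=\begin{cases}Q(z^n,w(e^n),r(e^n))&\text{if }e^n\ne0,\\ z^n&\text{if }e^n=0.\end{cases}$$

If $e^n\ne0$, apply (A.4) and (A.7) with $h=\pi_B(z^{n+1}-z^n)$ to get

$$\|e^{n+1}\|\le\|e^n\|-\tfrac12\gamma r(e^n). \tag{A.8}$$

In both cases, therefore,

$$\|z^{n+1}-z^n\|\le M(\|e^n\|-\|e^{n+1}\|). \tag{A.9}$$

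By induction $\|z^n-\bar z\|\le M\|y-\bar y\|<r_0$, so the iteration is well defined.

Each $z^n$ is a continuous function of $y$. In the inductive step this is clear at points where $e^n\ne0$. At points where $e^n=0$ it follows from $\|z^{n+1}-z^n\|\le M\|e^n\|$.

By (A.9), $z^n$ converges to a point $\sigma(y)\in G$, and $e^n$ converges to $e=y-\pi_B\sigma(y)$. If $e\ne0$, then $r(e^n)\to r(e)>0$, contrary to (A.8). Thus $\pi_B\sigma(y)=y$. Summing (A.9) gives

$$\|\sigma(y)-z^n(y)\|\le M\|e^n(y)\|.$$

For $n=0$ this is the asserted bound. Since $z^n$ and $e^n$ are continuous, it also gives

$$\limsup_{\tilde y\to y}\|\sigma(\tilde y)-\sigma(y)\|\le2M\|e^n(y)\|$$

for every $n$. Letting $n\to\infty$ shows that $\sigma$ is continuous, and completes the proof.

**References**

[1] Babuška, I. (1971). Error-Bounds for Finite Element Method. *Numer. Math.* **16** 322–333.

[2] Cibulka, R. and Dontchev, A. L. (2016). A Nonsmooth Robinson's Inverse Function Theorem in Banach Spaces. *Math. Programming* **156** 257–270.

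[3] Corvellec, J.-N., Degiovanni, M. and Marzocchi, M. (1993). Deformation Properties for Continuous Functionals and Critical Point Theory. *Topol. Methods Nonlinear Anal.* **1** 151–171.

[4] Deville, R., Godefroy, G. and Zizler, V. (1993). *Smoothness and Renormings in Banach Spaces*. Longman, Harlow.

[5] Dontchev, A. L. and Rockafellar, R. T. (1996). Characterizations of Strong Regularity for Variational Inequalities over Polyhedral Convex Sets. *SIAM J. Optim.* **6** 1087–1105.

[6] ——— and ———. (2014). *Implicit Functions and Solution Mappings*, 2nd ed. Springer, New York.

[7] Ekeland, I. and Séré, É. (2023). A Local Surjection Theorem with Continuous Inverse in Banach Spaces. arXiv:2309.16906.

[8] Granas, A. and Dugundji, J. (2003). *Fixed Point Theory*. Springer, New York.

[9] Ives, D. and Preiss, D. (2021). Solution to a Problem of Nirenberg Concerning Expansive Maps. *Proc. Amer. Math. Soc.* **149** 301–310.

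[10] Izmailov, A. F. (2014). Strongly Regular Nonsmooth Generalized Equations. *Math. Programming* **147** 581–590.

[11] Kashiwara, M. and Schapira, P. (1990). *Sheaves on Manifolds*. Springer, Berlin.

[12] Kummer, B. (1991). Lipschitzian Inverse Functions, Directional Derivatives, and Applications in $C^{1,1}$ Optimization. *J. Optim. Theory Appl.* **70** 561–582.

[13] Lions, J.-L. and Stampacchia, G. (1967). Variational Inequalities. *Comm. Pure Appl. Math.* **20** 493–519.

[14] Ma, J. and Sun, D. (2025, revised 2026). The Aubin Property for Generalized Equations over $C^2$-cone Reducible Sets. arXiv:2509.14194.

[15] Nečas, J. (1962). Sur une méthode pour résoudre les équations aux dérivées partielles du type elliptique, voisine de la variationnelle. *Ann. Scuola Norm. Sup. Pisa* **16** 305–326.

[16] Nirenberg, L. (1974). *Topics in Nonlinear Functional Analysis*. Courant Institute, New York.

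[17] Palais, R. S. (1966). Lusternik–Schnirelman Theory on Banach Manifolds. *Topology* **5** 115–132.

[18] Peng, J.-M. (1997). Equivalence of Variational Inequality Problems to Unconstrained Minimization. *Math. Programming* **78** 347–355.

[19] Robinson, S. M. (1980). Strongly Regular Generalized Equations. *Math. Oper. Res.* **5** 43–62.

[20] ———. (1991). An Implicit-Function Theorem for a Class of Nonsmooth Functions. *Math. Oper. Res.* **16** 292–309.

[21] Rockafellar, R. T. and Zagrodny, D. (1997). A Derivative-Coderivative Inclusion in Second-Order Nonsmooth Analysis. *Set-Valued Anal.* **5** 89–105.
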